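# THE MEMORY NEEDED BY SYMMETRIC ESTIMATORS OF THE DISTRIBUTION FUNCTION WITH PRESCRIBED ACCURACY

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider the estimators of a continuous distribution function on $(0,1)^d$ that do not depend on the order of the $n$ observations and can be computed in one pass, keeping $m\le dn$ real numbers which are piecewise $C^1$ functions of the data. The best uniform accuracy they can guarantee at a fixed confidence level is shown to be $\frac12(1-\lfloor m/d\rfloor/n)+O(n^{-1/2})$. Hence they can satisfy a Dvoretzky–Kiefer–Wolfowitz type inequality if and only if $m\ge dn-O(\sqrt n)$. For $d=1$ the same formula holds for estimators based on $m$ sample means of merely continuous functions, and the Bernstein polynomials attain it. Weaker lower bounds, still linear in $n$, are proved for randomized and iterative procedures under stronger regularity assumptions.

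2020 *Mathematics Subject Classification*: Primary 62G05; Secondary 62G30, 62B05, 62C20, 68W27.

*Key words and phrases*: distribution estimation, Dvoretzky–Kiefer–Wolfowitz inequality, recursive estimators, data reduction, Bernstein polynomials, Baire category.

**1. Introduction.** Let $Q=(0,1)^d$. We write $\mathcal F$ for the set of continuous distribution functions of probabilities on $Q$, and $\mathcal F^\infty$ for those having a $C^\infty$ density. Let $F_n$ be the empirical distribution function of independent observations $X_1,\dots,X_n$ from $F\in\mathcal F$. For $d=1$ the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [6], with Massart's constant [13], reads

$$P_F\{\|F_n-F\|_\infty\ge t\}\le 2e^{-2nt^2}.\tag{1.1}$$

For general $d$ it holds with $C_de^{-nt^2}$ on the right (Kiefer [12]). So the sample size for a prescribed accuracy can be fixed with no knowledge of $F$.

Zieliński [19] showed that kernel smoothing with a nonrandom window destroys this property. Ciesielski and Zieliński [3] found both kinds of behaviour among smooth estimators. Their spline with a knot at every observation stays within $1/(2n)$ of $F_n$. Their polynomial estimator, built from the sample means of the Bernstein polynomials, has no DKW type inequality on $\mathcal F$. For it, and for cardinal splines, they obtain prescribed accuracy on smoothness classes. The first estimator retains the sample, whereas the others replace it by running sums. Is the failure caused by the particular formulas, or by the reduction of the data?

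We show that the reduction alone forces it, and we find by how much. Say that an estimator has *memory* $m$ if at every stage the observations read so far can be replaced by $m$ real numbers depending on them in a piecewise $C^1$ way (see Section 2). Put

$$k=\lfloor m/d\rfloor,\qquad \rho=\frac{n-k}{2n}\qquad(m\le dn).\tag{1.2}$$

Our main result (Theorem 4.3) is a reversed DKW inequality. Every estimator $\hat F$ with memory $m$ which is symmetric in the observations satisfies

$$\sup_{F\in\mathcal F^\infty}P_F\{\|\hat F-F\|_\infty\ge\rho-t\}\ge1-2e^{-2nt^2}\quad\text{for all }t>0.\tag{1.3}$$

The number $\rho$ is exact, since one such estimator stays within $\rho$ of $F_n$ (Section 3). Thus, with memory $o(n)$, the guaranteed error tends to $1/2$, which can be had without any data.

For $d=1$ and estimators based on $m$ sample means we prove more. The lower bound, now over $\mathcal F$, needs only continuity of the functions averaged, and the means may be processed by any Borel rule (Section 5). It is attained, up to $O(n^{-1/2})$, by a smooth spline computed from the same Bernstein means as the polynomial estimator of [3] (Section 3). In Section 6 we treat randomized recursions, and means of analytic functions chosen one after another.

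Both symmetry and recursion are needed for (1.3). Let $d=1$. About $\sqrt n$ equally spaced order statistics determine $F_n$ to within $O(n^{-1/2})$, but they cannot be updated. The summary of Greenwald and Khanna [9] achieves this accuracy with memory $O(\sqrt n\log n)$, but its output depends on the order of the data.

Earlier lower bounds concern other questions. Theorems of Darmois–Koopman–Pitman type (see Dynkin [7]) limit the dimension of exactly sufficient statistics, and Abelson [1] counts the smooth real messages needed to compute a given function exactly. We share with them the use of the rank of a Jacobian. Among algorithms based on comparisons, the exact median needs linear memory [14], while for approximate quantiles the bound of [9] is optimal [4]. Closest to Section 5 is the theorem of Wagstaff et al. [17] that some continuous symmetric functions of $n$ variables cannot be uniformly approximated by continuous functions of fewer than $n$ continuous sums; see [16] for vector variables. Here no function of the sample is prescribed, the final rule may be discontinuous, and the estimator has to fail on most random samples. Positive results for moments, with bounds depending on the size of the density, are in [8]. The idea of putting much mass in a short interval comes from [19] and [3].

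**2. Preliminaries from analysis and topology.** An *estimator* is a Borel map from $Q^n$ to the set of all distribution functions on $\mathbb R^d$, with the topology of weak convergence. More generally, a *statistic* is a Borel map $S$ from $Q^n$ to a Polish space. It is *symmetric* if it is invariant under permutations of the $n$ points. A map $T_j:Q^j\to\mathbb R^m$ is a *summary* for $S$ if

$$T_j(x)=T_j(x')\ \Longrightarrow\ S(x,z)=S(x',z)\quad\text{for all }z\in Q^{n-j}.\tag{2.1}$$

We say that $S$ has *memory* $m$ if for each $j=1,\dots,n$ it has a summary $T_j$ with values in $\mathbb R^m$ which is $C^1$ on a dense open set. The summaries need not be symmetric. The basic example is a Borel function of the last term of a recursion $T_j=g_j(T_{j-1},X_j)$ in $\mathbb R^m$, where the $g_j$ are all $C^1$ or all semialgebraic. Note that we count exact real numbers, not bits.

We write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$, and use the same symbol for random elements with these laws. By $B_{n,p}$ we denote a binomial variable. Hoeffding's inequality gives

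$$P\{B_{n,p}\le n(p-t)\}\le e^{-2nt^2}.\tag{2.2}$$

The following testing argument is standard.

LEMMA 2.1. *Let $F_1,\dots,F_L$ satisfy $\|F_i-F_j\|_\infty\ge2\varepsilon$ for $i\ne j$. If the laws of $\hat F$ under the $F_i$ are all within $\gamma$ of one probability $\Lambda$ in total variation, then*

$$\max_iP_{F_i}\{\|\hat F-F_i\|_\infty\ge\varepsilon\}\ge1-\gamma-1/L.$$

*Proof.* The sets $\{G:\|G-F_i\|_\infty<\varepsilon\}$ are disjoint, so one of them has $\Lambda$-measure at most $1/L$. ∎

The next lemma rests on the classical count of sign changes in moment problems (see [10]). For $y\in[0,1]^n$ let $C_y(x)=\#\{j:y_j\le x\}$.

LEMMA 2.2. *Let $1\le m\le n$, and let $K\subset[0,1]^n$ be a level set of the power sums of orders $1,\dots,m$. If $K$ contains a point with distinct coordinates, then*

$$C_y(x)-C_z(x-)\le n-m+1\quad\text{for all }y,z\in K,\ x\in\mathbb R.\tag{2.3}$$

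*Proof.* Suppose first that $y$ and $z$ differ as multisets, and that they have $e$ common elements, counted with multiplicity. The step function $D=C_y-C_z$ is nonzero, integer valued and zero outside $[0,1)$. Its variation is $2(n-e)$. Since $\int_0^1C_y(x)x^{i-1}dx=\sum_j(1-y_j^i)/i$, the function $D$ is orthogonal to all polynomials of degree less than $m$. It therefore changes sign at least $m$ times.

So the line splits into at least $m+1$ intervals on which $D$ has alternating signs. On each of them the maximum of $|D|$ is at least 1, and the variation of $D$ is at least twice the sum of these maxima. Hence

$$\max D-\min D+m-1\le n-e.\tag{2.4}$$

Let $u$ and $v$ be the multiplicities of $x$ in $y$ and $z$. Then

$$C_y(x)-C_z(x-)=D(x)+v=D(x-)+u\le\max D+e,$$

and (2.3) follows.

If $y$ and $z$ agree as multisets, the left side of (2.3) is $u$, and we may assume $u\ge2$. Apply (2.4) to $y$ and a point of $K$ with distinct coordinates. For this pair $v\le e$, so

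$$u=D(x)-D(x-)+v\le n-m+1.\qquad∎$$

In Section 5 we use three known facts.

(A) (Banakh, Jabłońska and Jabłoński [2, Theorem 4]) If $K_1,\dots,K_r\subset\mathbb R^r$ are continua and there are linearly independent vectors $e_i\in K_i-K_i$, then $K_1+\dots+K_r$ has nonempty interior.

(B) ([11, 8.38 and 8.41]) A Borel map between Polish spaces has a continuous restriction to some comeagre set. If all vertical sections of a Borel subset of a product of two Polish spaces are meagre, then so are comeagre many horizontal sections (the Kuratowski–Ulam theorem).

(C) (Mycielski [15]) Let $W$ be an open interval, let $R_j\subset W^j$ be meagre sets, and let $O_0,O_1,\dots$ be nonempty open subsets of $W$. There are Cantor sets $K_i\subset O_i$ such that no tuple of distinct points of $\bigcup_iK_i$ belongs to any $R_j$.

**3. Two estimators with a given memory.** Let $k$ and $\rho$ be as in (1.2). The first estimator keeps the $k$ observations that are smallest in the lexicographic order. It gives mass $1/n$ to each of them, and mass $\rho$ to each of the corners $(0,\dots,0)$ and $(1,\dots,1)$. Call it $E_{m,n}$.

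PROPOSITION 3.1. *The estimator $E_{m,n}$ is symmetric, has memory $m$, and satisfies $\|E_{m,n}-F_n\|_\infty\le\rho$.*

*Proof.* Let $T_j$ list the $\min(j,k)$ smallest of the first $j$ points, padded with zeros. This is a summary, and it is locally linear wherever the first coordinates of the points are distinct. A lower orthant containing both corners, or neither, has the same mass under $E_{m,n}$ and $F_n$. Any other lower orthant receives mass $\rho$ from the corners and a mass in $[0,2\rho]$ from the discarded observations. ∎

For $d=1$ nearly the same accuracy can be reached by a smooth estimator that uses only sample means. Let $1\le m\le n$ and

$$s_i=\frac1n\sum_{j=1}^n\binom miX_j^i(1-X_j)^{m-i},\qquad i=1,\dots,m.\tag{3.1}$$

Knowing these means is equivalent to knowing the first $m$ power sums, and also to knowing the polynomial estimator of [3].

Let $K$ be the compact set of all $y\in[0,1]^n$ having the observed means (3.1). Let $a_i$ and $b_i$ be the least and greatest values on $K$ of the $i$th smallest coordinate. Then

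$$U^+(x):=\max_{y\in K}\frac{C_y(x)}n=\frac{\#\{i:a_i\le x\}}n,\qquad U^-(x):=\min_{y\in K}\frac{C_y(x)}n=\frac{\#\{i:b_i\le x\}}n.$$

Take as knots the points $-1$, $2$ and all the $a_i,b_i$. At a knot $\tau$ put

$$g(\tau)=\tfrac12\big(U^+(\tau)+U^-(\tau-)\big).$$

These values are nondecreasing, with $g(-1)=0$ and $g(2)=1$. We join them by the device of [3, Section 3]. Fix $r\ge1$, let $\Phi_r$ be the distribution function of the beta law with parameters $(r+1,r+1)$, and for consecutive knots $\tau<\tau'$ set

$$G_{m,n}(x)=g(\tau)+\big(g(\tau')-g(\tau)\big)\,\Phi_r\Big(\frac{x-\tau}{\tau'-\tau}\Big),\qquad\tau\le x<\tau'.$$

Extended by 0 and 1, this is a piecewise polynomial distribution function of class $C^r$. It is a Borel function of the means (3.1), because the $a_i$ and $b_i$ are semicontinuous in them.

THEOREM 3.2. *Let $d=1$ and $1\le m\le n$. For every $F\in\mathcal F$ and $t>0$,*

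$$P_F\Big\{\|G_{m,n}-F\|_\infty\ge\frac{n-m+1}{2n}+t\Big\}\le2e^{-2nt^2}.$$

*Proof.* Put $\rho'=(n-m+1)/(2n)$. The sample belongs to $K$ and almost surely has no ties. Hence $U^-\le F_n\le U^+$, and Lemma 2.2 gives $U^+(\tau)-U^-(\tau-)\le2\rho'$ at every knot. For $\tau\le x<\tau'$ we obtain

$$F_n(x)-\rho'\le U^+(\tau)-\rho'\le g(\tau)\le G_{m,n}(x)\le g(\tau')\le U^-(\tau'-)+\rho'\le F_n(x)+\rho'.$$

Now apply (1.1). ∎

For $m=n$ we recover, apart from the end knots, the first estimator of [3] and its inequality.

**4. Estimating by symmetric recursions.** If a summary loses a dimension, then one observation can be moved, and others adjusted, without changing the statistic. By symmetry the same auxiliary observations can be used again and again, until a whole cluster has been moved. We show that this hardly changes their distribution.

Let $S$ be a symmetric statistic with some given summaries $T_j$. A point $x\in Q^j$ is *regular* if $T_j$ is $C^1$ and of constant rank near $x$. At a regular point, the coordinate $x_{il}$ (the $l$th coordinate of the $i$th point) is *free* if some vector in $\ker DT_j(x)$ has a nonzero entry in position $(i,l)$. Equivalently, adjoining $dx_{il}$ to the rows of $DT_j(x)$ raises the rank. This is an open condition on $x$.

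We say that $u=(u_1,\dots,u_M)\in Q^M$ *hides the $l$th coordinate* of $v\in Q$ if $v$ and some of the $u_i$ can be arranged in a tuple at which that coordinate of $v$ is free. This too is an open condition.

LEMMA 4.1. *Fix $l$ and $c\in(0,1)$. Let $(U,V)$ be a random point of $Q^M\times Q^{n-M}$ such that every $V_i$ has $l$th coordinate $c$, and the vector $Z$ of all the remaining coordinates has a density. For $y\in\mathbb R^{n-M}$ let $V^y$ arise by changing the $l$th coordinate of each $V_i$ to $c+y_i$. Then*

$$\limsup_{y\to0}\mathrm{TV}\big(S(U,V^y),S(U,V)\big)\le P\{U\text{ fails to hide the $l$th coordinate of some }V_i\}.$$

*Proof.* Suppose that $x_{il}$ is free at a point $x^0$ with $x^0_{il}=c$. Choose a maximal set $T'$ of components of $T_j$ whose differentials at $x^0$ are independent. Then $(x_{il},T')$ can be completed to a $C^1$ chart near $x^0$. The rank being constant, $\ker DT_j=\ker DT'$ near $x^0$, so in this chart $T_j$ does not depend on the first variable. Let $R$ be the map that resets this variable to $c$. It is $C^1$ near $x^0$, and

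$$T_j\circ R=T_j,\qquad R(x)_{il}=c,\qquad R(x)=x\ \text{ if }x_{il}=c.\tag{4.1}$$

By (2.1) and symmetry, $S$ is unchanged when $R$ is applied to any $j$ of its arguments.

Write $S(z,y)$ for the value of $S$ when $Z=z$ and the displacement is $y$. Let $A$ be the open set of those $z$ for which $u$ hides the $l$th coordinate of every $v_i$, and let $z_0\in A$. For each $i$ we have a map (4.1) that acts only on $v_i$ and on some of the points of $u$. All these maps fix $(z_0,0)$, so they can be composed near it. The composition resets every $y_i$ to zero. Consequently,

$$S(z,y)=S(\Theta_y(z),0),\qquad\Theta_0(z)=z,\tag{4.2}$$

where $\Theta_y(z)$ is jointly $C^1$ near $(z_0,0)$.

On a small ball $B$ about $z_0$ the maps $\Theta_y$ tend to the identity in the $C^1$ norm. For small $y$ they are therefore diffeomorphisms of $B$ onto its image. It follows that the image under $\Theta_y$ of any finite absolutely continuous measure on $B$ tends to that measure in total variation. Indeed, for continuous densities with compact support this follows from the change of variables formula and Scheffé's lemma, and such densities are dense in $L^1$.

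Cover $A$ by countably many such balls. Split the restriction to $A$ of the law of $Z$ into parts carried by these balls, apply (4.2) to each part, and sum by dominated convergence. What is left has mass $P\{Z\notin A\}$. ∎

We shall apply the lemma to the following *cluster laws*. Given $w\in Q$ and $l$, let $c$ be the $l$th coordinate of $w$. Let $\nu_0$ be a probability with compact support in a prescribed open cube about $w$, under which the $l$th coordinate equals $c$ and the others have a $C^\infty$ density. For $d=1$ it is the point mass at $c$. For $i=1,\dots,L$ and small $h>0$, let $\nu_{i,h}$ be obtained from $\nu_0$ by replacing the $l$th coordinate with an independent variable whose density is $C^\infty$ and supported in

$$J_i=\big(c+(i-1)h,\ c+ih\big).$$

For any probability $\mu$, the distribution functions $F_i$ of $(1-p)\mu+p\nu_{i,h}$ satisfy

$$\|F_i-F_j\|_\infty=p\quad\text{for }i\ne j.\tag{4.3}$$

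The next theorem uses a single summary, which need save only one number.

THEOREM 4.2. *Let $0\le k<n$. Let $S$ be a symmetric statistic having a summary $T_{k+1}:Q^{k+1}\to\mathbb R^m$, with $m<(k+1)d$, which is $C^1$ on a dense open set. Let $t,\delta>0$, $L\ge1$ and $p=1-k/n-2t>0$. Then there are an index $l$, integers $a,b\ge0$ with $a+b=k$, disjoint intervals $J_1,\dots,J_L$, distribution functions $F_1,\dots,F_L\in\mathcal F^\infty$ satisfying (4.3), and a probability $\Lambda$, such that:*

1. *The $l$th marginal of $F_i$ has mass $p$ in $J_i$, mass $a/n+t$ to the left of $J_i$, and mass $b/n+t$ to the right of $J_i$.*
2. *The law of $S$ under each $F_i$ is within $2e^{-2nt^2}+\delta$ of $\Lambda$ in total variation.*

*Proof.* The rank of a $C^1$ map is lower semicontinuous, so the regular points form a dense open subset of $Q^{k+1}$. Since $m<(k+1)d$, each of them has a free coordinate.

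Fix $N\ge n$ with $n^2/N<\delta/2$. Finite intersections of dense open sets are dense. Hence there are arbitrarily long finite sequences in $Q$, strictly increasing in every coordinate, all of whose subsequences of length $k+1$ are regular points. Colour each such subsequence by the position of one of its free coordinates. As in other lower bounds for ordered data (e.g. [18]), we now use Ramsey's theorem. It gives increasing points $w_{-N},\dots,w_N$ all of whose subsequences of length $k+1$ have the same colour, say $(a+1,l)$. Put $b=k-a$.

Choose open cubes $W_j\ni w_j$ in $Q$ whose projections on the $l$th axis are disjoint. Take them so small that the coordinate in position $(a+1,l)$ is free throughout $W_{j_0}\times\dots\times W_{j_k}$ whenever $j_0<\dots<j_k$. For $j\ne0$ let $\mu_j$ have a $C^\infty$ density supported in $W_j$. Take the cluster laws at $w_0$ inside $W_0$, and let $F_i$ correspond to

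$$\frac{a/n+t}N\sum_{j<0}\mu_j+p\,\nu_{i,h}+\frac{b/n+t}N\sum_{j>0}\mu_j.\tag{4.4}$$

Assertion 1 is clear. Let $\Lambda$ be the law of $S$ when $\nu_{i,h}$ is replaced by $\nu_0$.

Label each observation by the index $j$ of the cube it comes from. The law of the labels does not depend on $i$ or $h$. Call a labelling *good* if it contains at least $a$ different negative labels and at least $b$ different positive ones. A nonzero label is repeated with probability at most $n^2/N$. By (2.2), the labelling therefore fails to be good with probability at most $2e^{-2nt^2}+\delta/2$.

Fix a good labelling. Any point of $W_0$ can be placed after $a$ observations with increasing negative labels and before $b$ observations with increasing positive labels. So the observations with nonzero labels hide its $l$th coordinate. Condition also on the displacements $y$ of the cluster points, which are at most $Lh$ and are independent of the other coordinates. Lemma 4.1 shows that the conditional law of $S$ tends in total variation, as $h\to0$, to its conditional law in the model with $\nu_0$. There are finitely many labellings, so assertion 2 holds for small $h$. ∎

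THEOREM 4.3. *Let $m\le dn$ and let $\hat F$ be a symmetric estimator with memory $m$. Then for every $t>0$,*

$$\sup_{F\in\mathcal F^\infty}P_F\Big\{\|\hat F-F\|_\infty\ge\frac{n-\lfloor m/d\rfloor}{2n}-t\Big\}\ge1-2e^{-2nt^2}.$$

*Proof.* We may assume $t<\rho$. Apply Theorem 4.2 with $S=\hat F$ and $k=\lfloor m/d\rfloor$, and then Lemma 2.1 with $\varepsilon=p/2=\rho-t$. Let $\delta\to0$ and $L\to\infty$. ∎

Say that an estimator has *accuracy* $(\varepsilon,\eta)$ if $P_F\{\|\hat F-F\|_\infty>\varepsilon\}\le\eta$ for all $F\in\mathcal F$. By Theorem 4.3, Proposition 3.1 and Kiefer's inequality, for fixed $\eta\in(0,1)$ the best $\varepsilon$ available to symmetric estimators with memory $m$ is $\rho+O(n^{-1/2})$. The constant depends only on $d$ and $\eta$.

COROLLARY 4.4. *Fix $d$.*

1. *Symmetric estimators $\hat F_n$ with memory $m_n$ and constants $C,c>0$ such that*
$$P_F\{\|\hat F_n-F\|_\infty\ge\varepsilon\}\le Ce^{-cn\varepsilon^2}\quad\text{for all }n,\ \varepsilon>0,\ F\in\mathcal F$$
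*exist if and only if $m_n\ge dn-O(\sqrt n)$.*
2. *Fix $\eta\in(0,1)$. Among symmetric estimators with accuracy $(\varepsilon,\eta)$, let $n^*$ be the least sample size, and let $m^*$ be the least memory when the sample size may be chosen freely. Then $m^*/(dn^*)\to1$ as $\varepsilon\to0$.*

*Proof.* 1. We may assume $m_n\le dn$. Theorem 4.3 with $t=n^{-1/2}$ shows that the inequality forces $\rho=O(n^{-1/2})$. The converse follows from Proposition 3.1, Kiefer's inequality and $(\varepsilon-\rho)^2\ge\varepsilon^2/2-\rho^2$.

2. Storing the sample gives $m^*\le dn^*$. Also $n^*\to\infty$, by Lemma 2.1 applied, for each fixed $n$, to many distinct distributions that are close in total variation.

Define $A$ by $2e^{-2A^2}=(1-\eta)/2$. If a symmetric estimator with accuracy $(\varepsilon,\eta)$ has sample size $n$ and memory $m\le dn$, then Theorem 4.3 gives $\rho\le\varepsilon+A/\sqrt n$. Hence

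$$m\ge dn\,(1-2\varepsilon-2A/\sqrt n),$$

which is also true if $m>dn$. Since $n\ge n^*$, the assertion follows. ∎

Even a single central quantile is out of reach.

COROLLARY 4.5. *Let $d=1$ and let $\xi$ be a real symmetric statistic with memory $m$. Then for $t>0$,*

$$\sup_{F\in\mathcal F^\infty}P_F\{\min(F(\xi),1-F(\xi))\le m/n+t\}\ge1-2e^{-2nt^2}.$$

*Proof.* If $m/n+2t\ge1$ the event is certain. Otherwise apply Theorem 4.2 with $k=m$. Some $J_i$ has $\Lambda(J_i)\le1/L$, and under $F_i$ the event occurs whenever $\xi\notin J_i$. ∎

For $m\le n/2$ the $m$th order statistic shows that the term $m/n$ is exact.

All of the above remains true with any open cube in place of $Q$, so only the memory needed on some subcube matters. For example, on one knot interval the means of B-splines of order $r$ depend on only $r-1$ power sums. Thus (1.3) holds with $m=r-1$ for every estimator computed from these means, however small the fixed window is.

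**5. Estimating by means of continuous functions.** In this section $d=1$. We consider estimators of the form

$$\hat F=H\Big(\frac1n\sum_{j=1}^n\varphi(X_j)\Big),\tag{5.1}$$

where $\varphi:(0,1)\to\mathbb R^m$ and $H$ are Borel and may depend on $n$. Without differentiability the argument of Section 4 is not available, and we use Baire category in place of total variation.

THEOREM 5.1. *Let $1\le m\le n$ and suppose that $\varphi$ is continuous on some open interval. Then for every estimator (5.1) and $0<\varepsilon<1/2$,*

$$\sup_{F\in\mathcal F}P_F\{\|\hat F-F\|_\infty>\varepsilon\}\ge P\{B_{n,1-2\varepsilon}\ge m\}.$$

*For $\varepsilon=(n-m)/(2n)-t$ with $t>0$, the right side is at least $1-e^{-8nt^2}$.*

*Proof.* Among the open intervals on which $\varphi$ is continuous choose one, $W$, for which

$$V=\operatorname{span}\{\varphi(x)-\varphi(x'):x,x'\in W\}$$

has the least dimension $r\le m$. Every subinterval of $W$ then gives the same space. After subtracting a constant we have $\varphi(W)\subset V$. Put $\sigma_j(x)=\varphi(x_1)+\dots+\varphi(x_j)$. On $W^n$ the estimator equals $G_s$ with $s=\sigma_n(x)$, where $s\mapsto G_s$ is a Borel map on $V$.

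For $j\ge m$, preimages of meagre sets under $\sigma_j:W^j\to V$ are meagre. This is trivial if $r=0$. Otherwise let $I_1,\dots,I_j\subset W$ be nondegenerate compact intervals. Each set $\varphi(I_i)-\varphi(I_i)$ spans $V$, so we can pick linearly independent vectors from the first $r$ of them. By (A), $\sigma_j(I_1\times\dots\times I_j)$ has an interior point in $V$. Hence the preimage of a closed nowhere dense set is closed and contains no box, which proves the claim.

The set of pairs $(s,c)\in V\times W$ such that $G_s$ jumps at $c$ is Borel, and for each $s$ it contains only countably many $c$. By (B) there are a point $c\in W$ and a comeagre set $Z\subset V$ such that

$$s\mapsto G_s\text{ is weakly continuous on }Z,\qquad G_s\text{ has no jump at }c\text{ for }s\in Z.\tag{5.2}$$

By the claim, the sets

$$R_j=\{x\in W^j:\sigma_j(x)+(n-j)\varphi(c)\notin Z\},\qquad m\le j\le n,$$

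are meagre. Apply (C) with $O_0=W\cap(0,c)$ and $O_i=W\cap(c,c+1/i)$ for $i\ge1$. Let $\mu_i$ be an atomless probability on the Cantor set $K_i$. For $2\varepsilon<p<1$ let $F_i\in\mathcal F$ correspond to $(1-p)\mu_0+p\mu_i$.

Construct samples from $F_1,F_2,\dots$ on one probability space so that they share the observations $U=(U_1,\dots,U_M)$ drawn from $\mu_0$. Here $M$ has the law of $B_{n,1-p}$. Let $s_i$ be the value of $\sigma_n$ at the $i$th sample. Since $\varphi$ is continuous at $c$,

$$s_i\to s_\infty:=\sigma_M(U)+(n-M)\varphi(c).$$

Almost surely each sample consists of distinct points of $\bigcup_iK_i$. It then avoids $R_n$, so $s_i\in Z$. If $M\ge m$, then $U$ avoids $R_M$, so $s_\infty\in Z$ as well. In that case (5.2) shows that $G_{s_i}$ converges weakly to a distribution with no atom at $c$. Consequently,

$$G_{s_i}(c+1/i)-G_{s_i}(c)\to0,\qquad\text{while}\qquad F_i(c+1/i)-F_i(c)=p.$$

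Thus $\liminf_i\|G_{s_i}-F_i\|_\infty\ge p/2>\varepsilon$ almost surely on $\{M\ge m\}$. Use Fatou's lemma and let $p\downarrow2\varepsilon$. The last assertion follows from (2.2). ∎

By Theorems 3.2 and 5.1, at a fixed confidence level no choice of $m$ continuous functions improves on the Bernstein polynomials by more than $O(n^{-1/2})$.

The regularity assumptions cannot simply be dropped. Part 1 below is the usual coding by digits (cf. [17]), and part 2 is an additive version of a phenomenon found by Denny [5].

PROPOSITION 5.2. *For every $n$:*

1. *There is a bounded increasing real function $\varphi$ whose sample mean determines $F_n$.*
2. *There is a continuous real function $\varphi$ and a Borel rule which recovers $F_n$ from its sample mean almost surely, for every absolutely continuous $F$.*

*Proof.* 1. Enumerate the rationals as $q_1,q_2,\dots$ and put $\varphi(x)=\sum_j(n+2)^{-j}1_{\{x>q_j\}}$. The digits of $\sum_i\varphi(X_i)$ in base $n+2$ are the numbers $n(1-F_n(q_j))$.

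2. Start with $\varphi_0=0$ and $\tau_0=1$. At step $j$ choose finitely many disjoint closed intervals in $[0,1]$, each shorter than $1/j$, of total length greater than $1-2^{-j}$. If they are short enough, there is a continuous $\varphi_j$ on $[0,1]$ with $\|\varphi_j-\varphi_{j-1}\|_\infty\le\tau_{j-1}/2$ that takes constant, rationally independent values on them. Choose $0<\tau_j\le\tau_{j-1}/2$ so that different sums of $n$ of these values differ by more than $2n\tau_j$. The limit $\varphi$ satisfies $\|\varphi-\varphi_j\|_\infty\le\tau_j$.

Let $E$ be the set of points covered at all but finitely many steps. It has Lebesgue measure one. Two samples from $E$ with the same mean of $\varphi$ have, for all large $j$, the same number of points in each interval of step $j$. So their order statistics agree. The inverse of an injective Borel map is Borel [11, 15.2]. ∎

So Theorem 5.1 really needs singular distributions, and continuity of the summaries would not suffice in Theorem 4.3.

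**6. Estimating by randomized and iterative procedures.** Let $\omega$ be a random element independent of the sample. The estimator may now depend on $\omega$, and $F$ is fixed before $\omega$ is drawn. All objects below, including the sets of regular points, are assumed to depend jointly measurably on $\omega$ and their other arguments.

THEOREM 6.1. *Suppose that for every $\omega$ the estimator is symmetric and has summaries $T_1,\dots,T_n$ with values in $\mathbb R^m$ for which Lebesgue almost all points are regular. (This holds if they are real analytic on open sets of full measure.) Then for $0<\varepsilon<1/2$,*

$$\sup_{F\in\mathcal F^\infty}P_F\{\|\hat F-F\|_\infty\ge\varepsilon\}\ge1-\gamma,\qquad\gamma=\frac m{d(n+1)(1-2\varepsilon)}.$$

*Proof.* Let $\xi_0,\xi_1,\dots$ be independent with a law $\mu$ that has a $C^\infty$ density supported in $Q$. At a regular point the differentials of the coordinates that are not free lie in the row space of $DT_j$. So there are at most $m$ such coordinates. By exchangeability, for $j<n$,

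$$\sum_{l=1}^dP\{(\xi_1,\dots,\xi_j)\text{ does not hide the $l$th coordinate of }\xi_0\}\le\frac m{j+1}.$$

Put $p=2\varepsilon$ and let $M$ be an independent copy of $B_{n,1-p}$. Then $E(M+1)^{-1}\le1/((n+1)(1-p))$. Averaging over $l$ and $\xi_0$, we find $l$ and $w\in Q$ such that

$$P\{M<n\text{ and }(\xi_1,\dots,\xi_M)\text{ does not hide the $l$th coordinate of }w\}\le\gamma.$$

Let $\delta>0$, and take the cluster laws at $w$ in a small cube. Consider a sample from $(1-p)\mu+p\nu_0$. Since hiding is an open condition, for a small enough cube the points from $\mu$ hide the $l$th coordinates of all points from $\nu_0$ with probability at least $1-\gamma-\delta$. Let $\Lambda$ be the law of $\hat F$ for this sample.

Apply Lemma 4.1 conditionally on $\omega$ and on which observations come from $\mu$, and then use Fatou's lemma. For small $h$, the law of $\hat F$ under each $(1-p)\mu+p\nu_{i,h}$, $i\le L$, is within $\gamma+2\delta$ of $\Lambda$. It remains to use (4.3) and Lemma 2.1, and to let $\delta\to0$ and $L\to\infty$. ∎

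Finally, let $d=1$ and allow many passes through the data. The procedure computes successively

$$S_j=\sum_{i=1}^n\varphi_j(\omega,S_1,\dots,S_{j-1};X_i),\qquad j=1,\dots,m,\tag{6.1}$$

with real functions $\varphi_j$, and returns $\hat F=H(\omega,S_1,\dots,S_m)$. This includes Newton's method for an analytic likelihood, when $m$ bounds the total number of scalar sums evaluated.

THEOREM 6.2. *If every $\varphi_j$ is real analytic on $(0,1)$ in its last argument, then for $0<\varepsilon<1/2$,*

$$\sup_{F\in\mathcal F^\infty}P_F\{\|\hat F-F\|_\infty\ge\varepsilon\}\ge P\{B_{n,1-2\varepsilon}\ge2m\}.$$

*Proof.* Assume $n\ge2m$ and fix $\omega$. If $\varphi_j$ is a linear combination of 1 and the functions used earlier, its sum is already known, and we replace it by the first monomial outside their span. So we may suppose that for every $s\in\mathbb R^m$ the components of

$$\Psi^s=\big(\varphi_j(\omega,s_1,\dots,s_{j-1};\cdot)\big)_{j\le m}$$

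have linearly independent derivatives. Let $\mu$ have a $C^\infty$ density supported in $(0,1)$. Draw $2m$ observations from $\mu$ and fix the others at $y$. We claim that the law of $S=(S_1,\dots,S_m)$ is continuous in $y$ in total variation.

Write $\Sigma\Psi(u)=\sum_i\Psi(u_i)$. Let $\Psi$ be any vector of $j\le m$ analytic functions with linearly independent derivatives. The map $\Sigma\Psi$ on $(0,1)^m$ has rank $j$ somewhere, hence almost everywhere. So it has a density $g^\Psi$ under $\mu^m$. Disintegrate $\mu^m=\int\lambda_a^\Psi\,da$, where $\lambda^\Psi_a$ has mass $g^\Psi(a)$ and is carried by $\{\Sigma\Psi=a\}$. For every $b\in\mathbb R^j$ define

$$\kappa_b^\Psi=\int_{\mathbb R^j}\lambda_a^\Psi\otimes\lambda_{b-a}^\Psi\,da.$$

This measure does not depend on the version of the disintegration. It has mass $(g^\Psi*g^\Psi)(b)$ and is carried by $\{(u,v):\Sigma\Psi(u)+\Sigma\Psi(v)=b\}$.

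If $\widetilde\Psi$ is such a vector extending $\Psi$ by one component, then $\int\lambda^{\widetilde\Psi}_{(a,a')}\,da'=\lambda_a^\Psi$ for almost every $a$. By Tonelli's theorem,

$$\int\kappa^{\widetilde\Psi}_{(b,b')}\,db'=\kappa_b^\Psi\quad\text{for every }b.$$

As there are no exceptional $b$, the new component may be chosen depending on $b$. Taking versions measurable in $s$ and using this identity $m$ times, we get

$$\mu^{2m}=\int_{\mathbb R^m}\kappa^{\Psi^s}_{s-\Sigma\Psi^s(y)}\,ds.$$

By induction on $j$, the procedure (6.1) returns $s$ on the set carrying the integrand. Therefore $S$ has the density

$$q_y(s)=(g^{\Psi^s}*g^{\Psi^s})\big(s-\Sigma\Psi^s(y)\big).$$

A convolution of two densities is an increasing limit of continuous functions, namely the convolutions of their truncations. So $q_y(s)$ is lower semicontinuous in $y$. Dominated convergence gives $\int(q_{y_0}-q_y)_+\,ds\to0$ as $y\to y_0$, which proves the claim.

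Now put $p=2\varepsilon$ and sample from $(1-p)\mu+p\nu_{i,h}$, with cluster laws at any point. If at least $2m$ observations come from $\mu$, condition on $\omega$, on which observations these are, and on all observations except the first $2m$ of them. By the claim and dominated convergence, as $h\to0$ the law of $\hat F$ is within $P\{B_{n,1-p}<2m\}+o(1)$ of its law under $(1-p)\mu+p\nu_0$. Apply (4.3) and Lemma 2.1, and let $L\to\infty$. ∎

Thus, in the setting of Theorem 6.2, a uniformly consistent procedure needs at least $(1-o(1))n/2$ sums, while $n$ sums suffice. We do not know whether the factor 2 can be removed.
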